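# Dephasing Switches On Exponentially Long Memory in Ising Quantum Reservoirs: An Extremal Example and Applications to Finite-State Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum reservoir computing (QRC) relies on noise to erase old inputs. Song, Yang, Fan, and Tanaka proved the echo state property for driven XYZ reservoirs with pure dephasing, and observed numerically that amplitude damping and dephasing affect memory non-additively. We determine how long this joint memory can last. With both rates fixed and positive, every $N$-qubit XYZ reservoir with bounded interaction strength per qubit forgets its past within $e^{O(N)}$ steps. We construct Ising reservoirs that attain this order, although they forget within $O(\log N)$ steps when either noise is removed. They live on expander graphs of large fixed degree, use a large fixed ratio of dephasing to damping, and have no parameter that scales with $N$. One family has a scalar input, bipolar input weights, and five uniform hyperparameters, and stores a rewritable bit. With site-dependent fields and a clocked vector input, the construction runs any given finite automaton for $e^{\Omega(N)}$ steps with single-shot readout.

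## I. Introduction

In reservoir computing, a fixed dynamical system is driven by a time series and only a readout is trained [1]. QRC uses interacting qubits as that system [2]. When the input enters through the Hamiltonian, dissipation must supply the echo state property (ESP) and the fading memory property (FMP), both of which follow from strict contractivity of the update [3,4].

Song et al. [5] studied reservoirs with local amplitude damping and local pure dephasing. They proved that dephasing and a nonvanishing drive make every XYZ reservoir strictly contractive, on any graph and for any evolution time. Their argument is algebraic and gives no rate. Their simulations of a four-qubit XX chain also suggest that tuning both noises gives memory profiles that neither gives alone. This leaves two questions: how slow can the contraction be, and how much can the two noises achieve together that they cannot achieve separately?

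Long memory under noise is known in other settings. Circuits can use amplitude damping as a refrigerator [6], and fault-tolerant quantum computation under such noise is limited to exponential length [7]. Baumann, Stein, and Linnhoff-Popien used refrigeration to build a gate-based reservoir with exponential memory [8]. There, damping alone suffices, and dephasing adds nothing to the entropy budget that bounds the memory. Collective decay can also protect a memory in dark states [9]. On the structural side, Montañà-López et al. showed that a sum of two rapidly mixing local Lindbladians need not mix rapidly [10].

The mechanism we use comes from driven Rydberg gases. Mean-field bistability of dissipative Ising models is well known [11], as are the classical rate equations that describe strong dephasing [12]. Exponentially slow relaxation in a dissipative Ising model has been predicted and checked numerically [13]. However, these analyses do not control the full quantum dynamics on a bounded-degree graph for exponentially long times.

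We answer both questions for the XYZ class of Ref. [5]. We prove an $e^{O(N)}$ bound on the forgetting time at bounded interaction strength. We then construct Ising reservoirs with the following behavior.

| Noise, for one and the same Hamiltonian | Forgetting time |
|---|---|
| Damping alone, at any rate above a prescribed $\varepsilon>0$ | $O(\log N)$ |
| Dephasing alone, at any positive rate | $O(\log N)$ |
| Both, at an operating point independent of $N$ | $e^{\Theta(N)}$ |
| The same damping with much stronger dephasing | $O(\log N)$ |

To our knowledge, this is the first proof of such a separation for a two-body Hamiltonian with these two single-qubit noises. The examples are asymptotic, and we make no claim that the XX chain behaves in this way.

Section II defines the reservoirs. Section III bounds their forgetting times from above. Section IV analyzes the operating point, and Section V states the two main examples. Section VI concludes. Proofs are collected in Appendix A.

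## II. Proposed QRC

We use the model of Ref. [5]. An *XYZ reservoir* on a graph $G=(V,E)$ with $N$ vertices has arbitrary single-qubit fields and couplings
$$H_{jl}=J^x_{jl}X_jX_l+J^y_{jl}Y_jY_l+J^z_{jl}Z_jZ_l,\qquad \{j,l\}\in E .$$
Every qubit has jump operators $\sqrt{\gamma_{\rm ad}}\,\sigma_j^-$ and $\sqrt{\gamma_{\rm pd}}\,Z_j$. A star denotes an adjoint, $\|\cdot\|$ the operator norm, and $\preceq$ the Löwner order.

### A. Input layer

An input $\mathbf u$ from a compact set adds $\sum_j(W^{\rm in}\mathbf u)_jX_j$ to the Hamiltonian. The matrix $W^{\rm in}$ is bipolar, meaning that its entries are $\pm\alpha_{\rm in}$. With $L_{\mathbf u}$ the resulting Lindbladian, one time step is the channel $\Phi_{\mathbf u}=e^{L_{\mathbf u}}$.

### B. Quantum reservoir

A *template* consists of a symmetric matrix $A\in\{0,1\}^{k\times k}$, a vector $b\in\mathbb R^k$, numbers $\kappa,\gamma>0$, and a compact set $\mathsf S\subset(0,\infty)^k$ of drive vectors.

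Fix $d\ge3$. By Friedman's theorem [14], for every large even $n$ there is a simple $d$-regular graph $\Gamma$ on $n$ vertices whose adjacency matrix has norm at most $3\sqrt d$ on vectors of zero sum. The qubits are the pairs $j=(a,v)$, with $a$ one of $k$ *blocks* and $v\in\Gamma$, so $N=kn$. We join $(a,v)$ to $(a',v')$ when $A_{aa'}=1$ and $v\sim v'$ in $\Gamma$. The resulting graph $G$ has degree at most $kd$.

Choose signs $w_j=\pm1$, fields with $|h_{(a,v)}-b_a|\le1/d$, and a scale $\lambda\ge1$. For $s\in\mathsf S$, the Hamiltonian is $H_s=\lambda^2H_0+\lambda V_s$, where
$$H_0=\frac1d\sum_{\{j,l\}\in E}Z_jZ_l+\sum_jh_jZ_j,\qquad V_s=\sqrt{\frac{\gamma}{2\kappa}}\sum_{j=(a,v)}w_js_aX_j. \tag{1}$$
We write $L_s$ and $\Phi_s$ for its Lindbladian and channel. Section V realizes the drives by bipolar input matrices. The *operating point* is
$$(\gamma_{\rm ad},\gamma_{\rm pd})=(\gamma,\kappa\lambda^2). \tag{2}$$

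We call $H_0$ *nonresonant* if flipping one spin, or both ends of one edge, changes the energy of every $Z$-basis state by at least a positive constant in absolute value.

Parameters are chosen in the order template, $d$, $\lambda$, and are then fixed while $n$ grows. Constants $C,c>0$ may change between lines. They never depend on $n$, the signs, the input sequence, or the state.

### C. Readout

Measuring all qubits in the $Z$ basis gives $z\in\{\pm1\}^N$ and the block magnetizations $\bar x_a=n^{-1}\sum_vz_{(a,v)}$. For $K\subseteq[-1,1]^k$, let $\Pi_K$ project onto the outcomes with $\bar x\in K$. Its expectation is a linear readout of the Pauli features used in Ref. [5]. We need only one measurement of it.

## III. Echo state and fading memory properties

We first quantify these properties for general XYZ reservoirs. We then identify three regimes in which the proposed reservoirs forget quickly.

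### A. General XYZ reservoirs

**Definition III.1 (Washout).** Let
$$\eta(m)=\sup\tfrac12\|\Phi_{\mathbf u_m}\cdots\Phi_{\mathbf u_1}(\rho-\sigma)\|_1,$$
where the supremum is over all states and admissible inputs. The *washout time* is $\tau=\min\{m:\eta(m)\le1/4\}$. A family has *rapid washout* if $\eta(m)\le CNe^{-cm}$ for all $m$.

The Jordan decomposition shows that $\eta(1)$ is the best common contraction constant and that $\eta$ is submultiplicative. If two equally likely histories agree in their last $m$ inputs, a measurement on $N_{\rm s}$ copies of the reservoir identifies the history with probability at most $(1+N_{\rm s}\eta(m))/2$. Rapid washout therefore limits every such readout to the last $O(\log(NN_{\rm s}))$ inputs.

**Theorem III.2 (Exponential ceiling).** Consider an XYZ reservoir with $\gamma_{\rm ad},\gamma_{\rm pd}>0$ and $\sum_l\|H_{jl}\|\le\Lambda$ for every $j$. Set
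$$g=\min\{\gamma_{\rm ad},4\gamma_{\rm pd}\},\qquad R=4\gamma_{\rm pd}+\frac{4(2\Lambda+\gamma_{\rm ad})^2}{g},\qquad p=\frac{g(1-e^{-R})}{2R}.$$
Then $\eta(1)\le\sqrt{1-p^N}$ and $\tau\le\lceil3p^{-N}\rceil$.

*Proof.* See Appendix A.1.

The bound does not depend on the local fields or the inputs.

### B. The proposed reservoirs away from the operating point

**Proposition III.3 (Amplitude damping alone).** Let $H_0$ be nonresonant and let $\varepsilon>0$. For all sufficiently large $\lambda$, the family (1) has rapid washout whenever $\gamma_{\rm pd}=0$ and $\gamma_{\rm ad}\ge\varepsilon$.

*Proof.* See Appendix A.2.

The drive is much stronger than the damping here, but it is too far from resonance to flip spins efficiently.

**Proposition III.4 (Strong dephasing).** For every $\lambda$ and $\gamma_{\rm ad}>0$, the family (1) has rapid washout for all sufficiently large $\gamma_{\rm pd}$.

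*Proof.* See Appendix A.3.

**Proposition III.5 (Pure dephasing alone).** For every $\lambda$, the family (1) has rapid washout whenever $\gamma_{\rm ad}=0$ and $\gamma_{\rm pd}>0$.

*Proof.* See Appendix A.4.

## IV. Memory and nonlinearity

At the operating point, dephasing broadens each transition. The drive then flips a spin at a rate that depends on its neighbors and competes with damping. The rate equations of Ref. [12] suggest the flow
$$\dot x_a=F^s_a(x):=-\gamma\left[1+x_a+\frac{s_a^2\,x_a}{\kappa^2+(b_a+(Ax)_a)^2}\right]. \tag{3}$$
Its solution map $\varphi^s_t$ is smooth and preserves the cube $[-1,1]^k$ for $t\ge0$. The quantum reservoir follows this flow with exponentially small failure probability, even from entangled initial states.

**Theorem IV.1 (Concentration over one step).** Let $K,K'$ be closed subsets of the cube and let $\mathsf S'\subseteq\mathsf S$ be compact. Suppose that $\varphi_1^s(K)$ lies in the interior of $K'$, relative to the cube, for every $s\in\mathsf S'$. For all sufficiently large $d$, and then all sufficiently large $\lambda$, there is $c>0$ such that at the operating point
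$$\|\Pi_K\,\Phi_s^*(I-\Pi_{K'})\,\Pi_K\|\le e^{-cN}\qquad(s\in\mathsf S'). \tag{4}$$

*Proof.* See Appendix A.5.

**Corollary IV.2 (Many steps).** Suppose that (4) holds for the triples $(K_{t-1},K_t,s_t)$, $1\le t\le m$, and that the initial state is supported in $\Pi_{K_0}$. A measurement after step $m$ gives $\bar x\in K_m$ with probability at least $1-m^2e^{-cN}$. If the reservoir is instead measured after every step, all $m$ outcomes lie in their sets with probability at least $1-me^{-cN}$.

*Proof.* Let $B=\Phi_s^*(I-\Pi_{K'})$, so $0\preceq B\preceq I$. Inserting $I=\Pi_K+(I-\Pi_K)$ in $\|B^{1/2}\rho^{1/2}\|_2$ gives
$$\sqrt{\operatorname{Tr}\rho B}\le e^{-cN/2}+\sqrt{\operatorname{Tr}\rho(I-\Pi_K)}.$$
Induction proves the first claim. The second follows from (4) by conditioning on the earlier outcomes. ∎

## V. Finite-state tasks

We consider two tasks whose targets depend on arbitrarily old inputs.

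### A. A latch with five hyperparameters

Call $u=4$ *set*, $u=1/4000$ *reset*, and every $u\in[1/10,1/4]$ *hold*. The task is to report whether the latest input other than a hold was a set or a reset.

**Theorem V.1 (Memory that needs both noises).** Let $0<\varepsilon\le1$. There are positive constants $d,\alpha_{\rm in},J,h_{\rm z},\gamma^\circ$, and graphs of maximum degree $2d$ for all large $N$ divisible by $6$, such that for any signs $w_j$ the reservoirs
$$H_u=J\sum_{\{j,l\}\in E}Z_jZ_l+h_{\rm z}\sum_jZ_j+\alpha_{\rm in}u\sum_jw_jX_j,\qquad u\in[1/4000,4],$$
have the following properties.

(i) Washout is rapid if $\gamma_{\rm pd}=0$ and $\gamma_{\rm ad}\ge\varepsilon$. It is also rapid if $\gamma_{\rm ad}=0$ and $\gamma_{\rm pd}>0$.

(ii) Let $(\gamma_{\rm ad},\gamma_{\rm pd})=(2,\gamma^\circ)$. From any state, apply a set or a reset and then $m-1$ arbitrary holds. One measurement of $N^{-1}\sum_jZ_j$, compared with $-1/4$, recovers the first input with error probability at most $m^2e^{-cN}$. Moreover, $\tau=e^{\Theta(N)}$.

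(iii) Washout is rapid if $\gamma_{\rm ad}=2$ and $\gamma_{\rm pd}$ exceeds a sufficiently large constant.

*Proof.* See Appendix A.6.

In part (ii), submultiplicativity and Theorem III.2 give $1-\eta(1)=e^{-\Theta(N)}$. Thus the contractivity result of Ref. [5] cannot be strengthened to subexponential washout, even for bounded degree and uniform parameters. Parts (i)–(iii) also show that memory is not monotone in the dephasing rate.

At a constant hold input, the generator with rates $(2,\gamma^\circ)$ is the average of those with rates $(4,0)$ and $(0,2\gamma^\circ)$. The non-additivity of rapid mixing found in Ref. [10] therefore occurs with a common Ising Hamiltonian and single-qubit jumps, and with the largest order of slowdown that Theorem III.2 allows.

### B. Finite automata

A finite automaton has a state set $Q$, an alphabet $\Xi$, an initial state $q_0$, and a transition map $T:Q\times\Xi\to Q$. We present a word by a start input $\mathbf u_\star$, followed by one input $\mathbf u_{\xi,\,t\bmod3}$ for its $t$th letter $\xi$.

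**Theorem V.2 (Automata that need both noises).** For every finite automaton and $0<\varepsilon\le1$, there are input vectors as above and a family (1), driven through a bipolar matrix with $3|\Xi|+2$ columns, with the following properties.

(i) Washout is rapid in both single-noise settings of Theorem V.1(i).

(ii) At the operating point, which has $\gamma_{\rm ad}>1$, present any word of length $m-1$ from any initial state. One $Z$-basis measurement returns the state of the automaton with error probability at most $m^2e^{-cN}$.

*Proof.* See Appendix A.7.

Consider the parity of all bits received so far, an unbounded version of the temporal XOR task in Ref. [5]. With both noises, a single copy of the reservoir tracks it for $e^{\Omega(N)}$ steps. With either noise removed, polynomially many copies achieve success probability only $1/2+o(1)$ on random words of length $m\gg\log N$.

## VI. Conclusion

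For XYZ reservoirs with bounded interaction strength per qubit and both noises present, washout takes at most exponential time. The bound is attained by Ising reservoirs in which each noise separately erases the past in logarithmic time. In these examples, adding dephasing turns a device with logarithmic memory into a reliable finite-state machine.

Our constants are large and unoptimized. The forgetting bounds concern finitely many measurements, and do not bound capacities computed from exact expectation values with unrestricted weights. It remains open whether a similar separation occurs on a two-dimensional lattice, with XX couplings, or with dephasing weaker than damping.

## Appendix A: Proofs

For the family (1), the distance between $(a,v)$ and $(a',v')$ means the distance between $v$ and $v'$ in $\Gamma$. The ball $B_r(j)$ contains at most $k(d+1)^r$ qubits. A *local sum* is an operator $\sum_jO_j$ with $O_j$ supported in $B_C(j)$ and $\|O_j\|\le C$.

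We write $V_s=\sum_j\beta_jX_j$ and identify diagonal operators with functions of $z$. For a set $S$ of qubits, let $X_S=\prod_{j\in S}X_j$, let $z^S$ be $z$ with those spins flipped, and let $\omega_S(z)=H_0(z^S)-H_0(z)$. Every operator is uniquely a sum $\sum_SX_Sg_S$ with diagonal $g_S$, and
$$[H_0,X_Sg]=X_S\,\omega_S\,g. \tag{A1}$$
The function $\omega_S$ depends only on $S$ and its neighbors in $G$.

### 1. Proof of Theorem III.2

Evolve two states $\rho,\sigma$ under the same input. Let $f_S=\operatorname{Tr}(\rho_S\sigma_S)$ be the overlap of their marginals on $S$, with $f_\emptyset=1$. Identity tensor factors are implicit.

For $j\in S$, averaging over conjugation by the four Pauli operators at $j$ gives $\sigma_S\preceq2\sigma_{S\setminus j}$. If a self-adjoint $B$ acts trivially on $S\setminus j$, Cauchy–Schwarz yields
$$|\operatorname{Tr}(\rho B\sigma_S)|\le\sqrt{\operatorname{Tr}(\rho B\sigma_SB)\,f_S}\le\sqrt2\,\|B\|\sqrt{f_{S\setminus j}f_S}. \tag{A2}$$

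Hamiltonian terms inside $S$, and all terms outside $S$, contribute nothing to $\dot f_S$. Fix $j\in S$. By (A2), the couplings from $j$ to the complement of $S$ and the damping anticommutator at $j$ together contribute at least
$$-2\sqrt2\,(2\Lambda+\gamma_{\rm ad})\sqrt{f_{S\setminus j}f_S}.$$
Let $\rho^\pm,\sigma^\pm$ be the diagonal blocks of $\rho_S,\sigma_S$ with $Z_j=\pm1$. The damping jump and the dephasing at $j$ contribute
$$\gamma_{\rm ad}\operatorname{Tr}(\rho^+\sigma^-+\rho^-\sigma^+)+4\gamma_{\rm pd}\operatorname{Tr}(\rho^+\sigma^++\rho^-\sigma^-)-4\gamma_{\rm pd}f_S.$$
The four overlaps are nonnegative and sum to $f_{S\setminus j}$. The arithmetic–geometric mean inequality now gives
$$\dot f_S\ge\sum_{j\in S}\left(\tfrac g2f_{S\setminus j}-Rf_S\right).$$

Let $p(t)$ solve $\dot p=g/2-Rp$ with $p(0)=0$. Induction on $|S|$ gives $f_S(t)\ge p(t)^{|S|}$. At time one, therefore, $\|\sqrt\rho\sqrt\sigma\|_1^2\ge\operatorname{Tr}\rho\sigma\ge p^N$. The Fuchs–van de Graaf inequality gives $\eta(1)\le\sqrt{1-p^N}$. Hence $\eta(m)\le e^{-mp^N/2}$, which proves the bound on $\tau$. ∎

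### 2. Proof of Proposition III.3

We combine a local Schrieffer–Wolff transformation [15] with the oscillation-seminorm method of Majewski and Zegarlinski [16]. Constants in this proof are also independent of $\lambda$ and $\gamma_{\rm ad}$.

*Step 1: Removing the drive to second order.* Put $\epsilon=1/\lambda$ and $\Omega_j=-\beta_jX_j\omega_{\{j\}}^{-1}$. By nonresonance and (A1), $\Omega_j$ is bounded, anti-self-adjoint, and supported on $j$ and its neighbors, with $[H_0,\Omega_j]=-\beta_jX_j$. Arrange the gates $e^{\epsilon\Omega_j}$ into boundedly many layers of disjoint gates, and call their product $U_1$.

The first-order term of $U_1^*(H_0+\epsilon V_s)U_1$ vanishes. Since $[[H_0,\Omega_j],\Omega_l]=-[\beta_jX_j,\Omega_l]$, its second-order coefficient has the form
$$\sum_{j,l}c_{jl}[\beta_jX_j,\Omega_l],\qquad c_{jl}\in[0,1].$$
The terms with $j=l$ are diagonal. The other terms vanish unless $e=\{j,l\}$ is an edge, and those belonging to $e$ sum to a self-adjoint operator $X_eg_e$.

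Set $\Omega_e=-X_eg_e\omega_e^{-1}$, which is bounded by nonresonance. Layer the gates $e^{\epsilon^2\Omega_e}$ into $U_2$, and let $U=U_1U_2$. By (A1), this cancels every $X_eg_e$.

Conjugating one local term by $U$ involves boundedly many gates. Taylor's theorem, applied term by term, thus gives
$$U^*H_sU=D+\lambda^{-1}H'.$$
Here $H'$ is a self-adjoint local sum. The operator $D$ is a sum of diagonal terms, possibly large, each supported in a ball of radius one. Also, $U^*\sigma_j^-U$ is supported in $B_C(j)$ and lies within $C/\lambda$ of $\sigma_j^-$.

*Step 2: A seminorm unaffected by $D$.* Define the commuting contractions
$$\mathcal E_j(O)=\tfrac12(O+Z_jOZ_j),\qquad \mathcal R_j(O)=I_j\otimes\langle\downarrow|O|\downarrow\rangle_j,$$
and put
$$\mathcal Q_j^0=1-\mathcal E_j,\qquad \mathcal Q_j^1=(1-\mathcal R_j)\prod_{l\in B_2(j)}\mathcal E_l.$$
Both maps commute with $[D,\cdot]$. Indeed, each $\mathcal E_l$ does, and $\mathcal R_j$ commutes with the terms that avoid $j$. The commutator with a term containing $j$ gives zero when composed on either side with $\prod_{l\in B_2(j)}\mathcal E_l$.

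Let $\mathcal D_j$ be the Heisenberg damping generator at $j$. Its eigenoperators $I$, $\sigma^\pm$, and $\sigma^+\sigma^-$ have eigenvalues $0$, $-\gamma_{\rm ad}/2$, and $-\gamma_{\rm ad}$. Hence both maps commute with every $\mathcal D_l$, and
$$\mathcal D_j\mathcal Q_j^0=-\tfrac12\gamma_{\rm ad}\mathcal Q_j^0,\qquad \mathcal D_j\mathcal Q_j^1=-\gamma_{\rm ad}\mathcal Q_j^1.$$

Let $\nu_j(O)=\|\mathcal Q_j^0O\|+\|\mathcal Q_j^1O\|$ and $\nu=\sum_j\nu_j$. Then $\nu(O)\le3N\|O\|$. Telescoping gives, for every set $S$,
$$\Big\|O-\prod_{j\in S}\mathcal R_jO\Big\|\le\sum_{j\in S}\|(1-\mathcal R_j)O\|\le2\sum_{j\in S}\sum_{l\in B_2(j)}\nu_l(O). \tag{A3}$$

Call a map a *$\delta$-error at $j$* if it acts on $B_C(j)$, has completely bounded norm at most $C\delta$, and annihilates operators that are trivial on that ball. By (A3), such a map sends $O$ to an operator of norm at most $C\delta\sum_{l\in B_C(j)}\nu_l(O)$.

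*Step 3: Contraction.* Put $\delta=(1+\gamma_{\rm ad})/\lambda$. In the rotated frame the Heisenberg generator is
$$\mathcal M=i[D+\lambda^{-1}H',\cdot]+\sum_l\widetilde{\mathcal D}_l,$$
where $\widetilde{\mathcal D}_l$ has jump operator $\sqrt{\gamma_{\rm ad}}\,U^*\sigma_l^-U$. It differs from $i[D,\cdot]+\sum_l\mathcal D_l$ by one $\delta$-error at each site. For $\mathcal Q\in\{\mathcal Q_j^0,\mathcal Q_j^1\}$, only boundedly many of these errors fail to commute with $\mathcal Q$. Therefore
$$\mathcal Q\mathcal M=(\mathcal M-\widetilde{\mathcal D}_j)\mathcal Q-\gamma'\mathcal Q+\mathcal W,$$
where $\gamma'\ge\gamma_{\rm ad}/2$ and $\mathcal W=[\mathcal Q,\mathcal M]+(\widetilde{\mathcal D}_j-\mathcal D_j)\mathcal Q$ is a $\delta$-error at $j$.

The map $\mathcal M-\widetilde{\mathcal D}_j$ is a Heisenberg Lindbladian, so it generates contractions. Duhamel's formula for $O_t=e^{t\mathcal M}O$, summed over all $\mathcal Q$, gives
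$$\nu(O_t)\le e^{-\gamma_{\rm ad}t/2}\nu(O)+C\delta\int_0^te^{-\gamma_{\rm ad}(t-r)/2}\nu(O_r)\,dr.$$
By Grönwall's inequality, $\nu(O_1)\le e^{-\gamma_{\rm ad}/2+C\delta}\nu(O)$.

Each layer of $U$ is a unit-time evolution under $\lambda^{-1}$ times a local sum. The same argument with $D=0$ and $\gamma_{\rm ad}=0$ shows that conjugation by $U$ or $U^*$ multiplies $\nu$ by at most $e^{C/\lambda}$. Thus, for $\lambda\ge4C(1+1/\varepsilon)$,
$$\nu(\Phi_s^*O)\le e^{-\gamma_{\rm ad}/4}\nu(O)\qquad(s\in\mathsf S).$$
Iterate this along any input sequence. By (A3) with $S=V$, the evolved observable is within $CNe^{-\gamma_{\rm ad}m/4}\|O\|$ of a multiple of the identity. Trace-norm duality finishes the proof. ∎

### 3. Proof of Proposition III.4

Use the same maps without rotating, so that $D=\lambda^2H_0$. Put $\mathcal W_l=i\lambda\beta_l[X_l,\cdot]$ and $\nu^i=\sum_j\|\mathcal Q_j^iO_t\|$ for $i=0,1$.

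The map $\mathcal Q_j^0$ commutes with every term of $L_s^*$ except $\mathcal W_j$, and dephasing at $j$ acts on its range as $-2\gamma_{\rm pd}$. The map $\mathcal Q_j^1$ commutes with every term except the $\mathcal W_l$ with $l\in B_2(j)$. For these, $\mathcal E_l\mathcal W_l\mathcal E_l=0$ implies $\mathcal Q_j^1\mathcal W_l=\mathcal Q_j^1\mathcal W_l\mathcal Q_l^0$.

Treat the exceptional terms as sources in Duhamel's formula and use (A3). The upper right derivatives satisfy
$$\dot\nu^0\le-2\gamma_{\rm pd}\nu^0+C(\nu^0+\nu^1),\qquad \dot\nu^1\le-\gamma_{\rm ad}\nu^1+C\nu^0,$$
with $C$ independent of $\gamma_{\rm pd}$. For large $\gamma_{\rm pd}$, the combination $\nu^1+\gamma_{\rm ad}\nu^0/(2C)$ decays at rate at least $\gamma_{\rm ad}/2$. It is equivalent to $\nu$, so we conclude as before. ∎

### 4. Proof of Proposition III.5

The drive transfers dissipation from the $Z$ direction to the other directions. This is the idea of hypocoercivity, developed for Lindbladians in Ref. [17]. We apply it to entropy.

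By continuity, we may assume that the initial state has full rank, which the unital evolution preserves. Extend the input sequence to all times. Let $\Delta(t)=N\ln2+\operatorname{Tr}\rho_t\ln\rho_t$.

*Step 1: Entropy inequalities.* For self-adjoint $B$, define the seminorm
$$|B|_t=\sup\{|\operatorname{Tr}\rho_t[B,O]|:O=O^*,\ \operatorname{Tr}\rho_tO^2\le1\}.$$
In an eigenbasis of $\rho_t$, it satisfies $|B|_t^2=2\sum_{\mu,\mu'}\frac{(p_\mu-p_{\mu'})^2}{p_\mu+p_{\mu'}}|B_{\mu\mu'}|^2$. Consequently,
$$2\|[B,\sqrt{\rho_t}]\|_2^2\le|B|_t^2\le4\|[B,\sqrt{\rho_t}]\|_2^2. \tag{A4}$$
Put
$$\iota_j=|Y_j|_t+|Z_j|_t,\qquad \mathcal I(t)=\sum_j\iota_j^2\le16N,\qquad \mathcal I_Z(t)=\sum_j|Z_j|_t^2.$$
By (A4) and the Leibniz rule, every Pauli string satisfies $|P|_t\le\sqrt2\sum_{j\in\operatorname{supp}P}\iota_j$.

We use the logarithmic Sobolev inequality for qubits, which is the differential form of hypercontractivity of the depolarizing semigroup [18,19]. It states that if $\sqrt\rho=2^{-N/2}\sum_Pc_PP$, then
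$$N\ln2+\operatorname{Tr}\rho\ln\rho\le2\sum_P|\operatorname{supp}P|\,c_P^2.$$
Every nonidentity Pauli matrix anticommutes with $Y$ or $Z$, so this gives the first of the two inequalities
$$\Delta\le\mathcal I,\qquad -\dot\Delta\ge\tfrac12\gamma_{\rm pd}\mathcal I_Z. \tag{A5}$$
For the second, write $-\dot\Delta=\gamma_{\rm pd}\sum_j\operatorname{Tr}[(\rho_t-Z_j\rho_tZ_j)\ln\rho_t]$ in the eigenbasis. Then use $(p-q)\ln(p/q)\ge4(\sqrt p-\sqrt q)^2$ and (A4).

*Step 2: A short time interval.* On $[t,t+\delta]$, represent dephasing by $Z_j$ kicks at independent Poisson times of rate $\gamma_{\rm pd}$. Then $\rho_{t+r}=\mathbb E\,U_r\rho_tU_r^*$ for random unitaries $U_r$. Write $B(r)=U_r^*BU_r$. Kicks commute with $Z_j$, so
$$Z_j(\delta)-Z_j=2\lambda\int_0^\delta\beta_j(t+r)\,Y_j(r)\,dr.$$
The coefficient $\beta_j$ has a fixed sign and is bounded away from zero. Hence
$$Y_j(\delta)=q_j\,(Z_j(\delta)-Z_j)+R_j,$$
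where $q_j$ is deterministic, $|q_j|\le C/\delta$, and $R_j$ is a weighted average over $r$ of $Y_j(\delta)-Y_j(r)$.

Insert this into $\operatorname{Tr}\rho_{t+\delta}[Y_j,O]=\mathbb E\operatorname{Tr}\rho_t[Y_j(\delta),O(\delta)]$. Since $\mathbb E\operatorname{Tr}\rho_tO(\delta)^2=\operatorname{Tr}\rho_{t+\delta}O^2$, Cauchy–Schwarz gives
$$|Y_j|_{t+\delta}\le\frac C\delta\big(|Z_j|_{t+\delta}+|Z_j|_t\big)+\big(\mathbb E|R_j|_t^2\big)^{1/2}. \tag{A6}$$

Moving all kicks to the end of the evolution only changes signs of the $X$ fields. Thus $Y_j(r)$ is the evolution of $Y_j$ under a time-dependent Ising Hamiltonian, multiplied by $-1$ for each kick at $j$.

A Pauli string of weight $w$ meets at most $Cw$ Hamiltonian terms, and each commutator increases its weight by at most one. The Dyson term of order $\ell$ is therefore supported in $B_\ell(j)$, and its Pauli coefficients have total absolute value at most $C^\ell\ell!\,\delta^\ell/\ell!=(C\delta)^\ell$. It follows that
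$$|R_j|_t\le2\iota_j\,\mathbf 1\{\text{a kick occurs at }j\}+C\sum_{\ell\ge1}(C\delta)^\ell\sum_{l\in B_\ell(j)}\iota_l.$$
The symmetric matrix $\mathbf 1\{l\in B_\ell(j)\}$ has norm at most $k(d+1)^\ell$. For small $\delta$, we obtain $\sum_j\mathbb E|R_j|_t^2\le C\delta\,\mathcal I(t)$, with $C$ independent of $\delta$. Square and sum (A6), and fix $\delta$ small enough. Then
$$\mathcal I(t+\delta)\le C\big(\mathcal I_Z(t)+\mathcal I_Z(t+\delta)\big)+\tfrac12\mathcal I(t). \tag{A7}$$

*Step 3: Decay.* Let $\mathcal J(t)=\int_t^\infty\mathcal I$. Integrating (A7) over finite intervals and using (A5) shows that $\mathcal J(0)\le CN$. Integrating from $t$ to infinity then gives
$$\mathcal J(t+\delta)\le C\Delta(t)+\tfrac12\mathcal J(t).$$
Since $\Delta$ is nonincreasing and at most $\mathcal I$, we have $\Delta(t+r)\le\mathcal J(t)/r$. Taking $r=4C$ yields $\mathcal J(t+r+\delta)\le\frac34\mathcal J(t)$. Hence $\Delta(t)\le CNe^{-ct}$. Pinsker's inequality, $\|\rho_t-I/2^N\|_1\le\sqrt{2\Delta(t)}$, gives rapid washout. ∎

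### 5. Proof of Theorem IV.1

We construct an observable that is almost conserved and bound its exponential moment.

*Step 1: A classical test function.* The set $\bigcup_{s\in\mathsf S'}\varphi_1^s(K)$ is compact and lies in the relative interior of $K'$. Choose a smooth $\psi$ that vanishes on this set and equals one on the cube outside $K'$. Put $\psi_t=\psi\circ\varphi^s_{1-t}$, so that $\partial_t\psi_t+F^s\cdot\nabla\psi_t=0$. Define
$$x^v_a=\frac1d\sum_{v'\sim v}z_{(a,v')},\qquad f_t(z)=\sum_v\psi_t(x^v).$$

Let $e_v=\sum_a|x_a^v-\bar x_a|$. The spectral bound on $\Gamma$ and Cauchy–Schwarz give $\sum_ve_v\le3kn/\sqrt d$ for every $z$.

For $j=(a,v)$, put $\phi_j=h_j+(Ax^v)_a$ and $\nabla_jf(z)=f(z^{\{j\}})-f(z)$. Consider the classical generator
$$\mathcal Gf=\frac\gamma2\sum_{j=(a,v)}\left[1+z_j+\frac{s_a^2}{\kappa^2+\phi_j^2}\right]\nabla_jf.$$
In the rest of this step, constants are independent of $d$ and $\lambda$. The rates of $\mathcal G$ are bounded. Only $kd$ spins affect $x^v$, each by $2/d$, so Taylor's theorem gives
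$$\mathcal G\psi_t(x^v)=\nabla\psi_t(x^v)\cdot\mathcal Gx^v+O(1/d).$$
Moreover, $\mathcal Gz_j=-\gamma[1+z_j+s_a^2z_j/(\kappa^2+\phi_j^2)]$, and
$$|\phi_{(a,v')}-b_a-(Ax^v)_a|\le1/d+e_v+e_{v'}.$$
Hence $\mathcal Gx^v=F^s(x^v)+O\big(1/d+e_v+d^{-1}\sum_{v'\sim v}e_{v'}\big)$. Summing over $v$, both left-hand sides below are $O(n/\sqrt d)$. Fix $d$ large enough that, for all $z$, $s\in\mathsf S'$, and $t\in[0,1]$,
$$|(\partial_t+\mathcal G)f_t|\le n/20,\qquad|f_t-n\psi_t(\bar x)|\le n/20. \tag{A8}$$

*Step 2: Quantum corrections.* We use the perturbed test function method [20]. At the operating point, $L_s^*=\lambda^2\mathcal A+\lambda\mathcal V+\mathcal D$, where
$$\mathcal A(O)=i[H_0,O]+\kappa\sum_j(Z_jOZ_j-O),\qquad\mathcal V=i[V_s,\cdot],\qquad\mathcal D=\sum_j\mathcal D_j.$$
By (A1), $\mathcal A(X_Sg)=X_S(i\omega_S-2\kappa|S|)g$. So $\mathcal A$ annihilates diagonal operators and is invertible on operators with zero diagonal. This inverse maps local sums to local sums.

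Let $\mathcal E$ denote the projection onto the diagonal part, and set
$$f_t^{(1)}=-\mathcal A^{-1}\mathcal Vf_t=\sum_jX_j\frac{i\beta_j\nabla_jf_t}{i\omega_{\{j\}}-2\kappa},\qquad f_t^{(2)}=-\mathcal A^{-1}(1-\mathcal E)\mathcal Vf_t^{(1)}.$$
Both $\nabla_jf_t$ and $\omega_{\{j\}}=-2z_j\phi_j$ change sign when spin $j$ flips. Therefore
$$\mathcal E\mathcal Vf_t^{(1)}=\sum_j\frac{4\kappa\beta_j^2}{4\kappa^2+\omega_{\{j\}}^2}\nabla_jf_t=\mathcal Gf_t-\mathcal Df_t,$$
where we used $\beta_j^2=\gamma s_a^2/(2\kappa)$.

Define the self-adjoint local sum $M_t=f_t+\lambda^{-1}f_t^{(1)}+\lambda^{-2}f_t^{(2)}$. In $L_s^*M_t$, the terms of orders $\lambda^2$ and $\lambda$ vanish, and the term of order one is $\mathcal Gf_t$. The other terms, and $\partial_t(M_t-f_t)$, have norm at most $Cn/\lambda$ with $C$ independent of $\lambda$. Fix $\lambda$ large enough that
$$\|(\partial_t+L_s^*)M_t\|\le n/10,\qquad\|M_t-f_t\|\le n/20. \tag{A9}$$

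*Step 3: An exponential estimate.* Let $M'_t$ and $\partial_tM'_t$ be self-adjoint local sums, uniformly for $t\in[0,1]$. Let $\mathcal L$ be $L_s^*$ or zero. We claim that if $\|(\partial_t+\mathcal L)M'_t\|\le r$, then for all $\theta>0$ below a constant,
$$e^{\mathcal L}\big(e^{\theta M'_1}\big)\preceq e^{\theta r+C\theta^2n}\,e^{\theta M'_0}. \tag{A10}$$

Suppose that $B$ has bounded support and norm. Each commutator with a term of $M'_t$ adds boundedly many sites to the support, so $\|\operatorname{ad}_{M'_t}^\ell B\|\le C^\ell\ell!$ for $\ell\ge1$. For small $|\theta|$, it follows that
$$e^{\theta M'_t}Be^{-\theta M'_t}=B+\theta[M'_t,B]+O(\theta^2). \tag{A11}$$

Put $E_t=e^{\theta M'_t}$. Each local term of $\mathcal L$ has the form $O\mapsto\sum_iB_iOB_i'$ with $\sum_iB_iB_i'=0$. By (A11),
$$\sum_i\big(E_t^{-1/2}B_iE_t^{1/2}\big)\big(E_t^{1/2}B_i'E_t^{-1/2}\big)=\theta\sum_iB_iM'_tB_i'+O(\theta^2).$$
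Similarly,
$$E_t^{-1/2}(\partial_tE_t)E_t^{-1/2}=\theta\int_{-1/2}^{1/2}E_t^{y}(\partial_tM'_t)E_t^{-y}\,dy=\theta\,\partial_tM'_t+O(\theta^2n).$$
Summing gives $(\partial_t+\mathcal L)E_t\preceq(\theta r+C\theta^2n)E_t$. Apply the positive map $e^{t\mathcal L}$ and integrate to obtain (A10).

*Step 4: Conclusion.* Apply (A10) three times:

1. to the straight line from $M_1$ to $f_1$, with $\mathcal L=0$;
2. to $M_t$, with $\mathcal L=L_s^*$;
3. to the straight line from $f_0$ to $M_0$, with $\mathcal L=0$.

At both ends, (A8) compares the commuting operators $f_t$ and $n\psi_t(\bar x)$. Using (A9), we get
$$\Phi_s^*\big(e^{\theta n\psi(\bar x)}\big)\preceq e^{3\theta n/10+C\theta^2n}\,e^{\theta n\psi_0(\bar x)}.$$
Fix $\theta$ with $C\theta\le1/5$. We have $e^{\theta n}(I-\Pi_{K'})\preceq e^{\theta n\psi(\bar x)}$, and $\psi_0$ vanishes on $K$. Compressing by $\Pi_K$ proves (4) with $c=\theta/(2k)$. ∎

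### 6. Proof of Theorem V.1

Let $A$ be the adjacency matrix of the path on three vertices. Take $b=0$, $\kappa=1/2000$, $\gamma=2$, and $s=(u,u,u)$. Let $d$ be odd and $h_j=1/(4d)$. Then (1) has the stated form, with
$$J=\lambda^2/d,\qquad h_{\rm z}=J/4,\qquad\alpha_{\rm in}=\sqrt{2000}\,\lambda,\qquad\gamma^\circ=\lambda^2/2000.$$

For a single flip, $d\omega/2\in\mathbb Z\pm\frac14$. Every edge joins vertices of degrees $d$ and $2d$, so flipping both ends changes the signs of $3d-2$ couplings, an odd number. In that case $d\omega/2$ is within $1/2$ of an odd integer. Thus $H_0$ is nonresonant, and Propositions III.3–III.5 give (i) and (iii).

For (ii), define the following subsets of the cube:
$$K_{\rm on}=\{\max_a|x_a|\le2\kappa\},\qquad K_{\rm off}=\{\max_ax_a\le-1/2\}.$$
Derivatives of maxima below are upper right derivatives.

Let $r=\max_a|x_a|$. Since $|(Ax)_a|\le2r$, Eq. (3) gives
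$$\dot r\le2\left(1-\frac{u^2}{5r}\right)\qquad\text{when }r\ge\kappa.$$
The right side is at most $-2$ if $u=4$. It is also at most $-2$ if $u\ge1/10$ and $r\le2\kappa$. Hence $r(1)\le\kappa$ after a set from any point, and after a hold from $K_{\rm on}$.

Let $r'=\max_a(1+x_a)$. The bound $u^2/(\kappa^2+(Ax)_a^2)\le1/4$ holds everywhere for the reset $u=\kappa/2$. It also holds on $K_{\rm off}$ for $u\le1/4$, since there $|(Ax)_a|\ge1/2$. In both cases $\dot r'\le2(1/4-r')$, which in particular keeps $K_{\rm off}$ invariant. Hence
$$r'(1)\le\tfrac14+\tfrac74e^{-2}<\tfrac12$$
after a reset from any point, and after a hold from $K_{\rm off}$.

Theorem IV.1 applies to these four transitions. Choose $d$, and then $\lambda$, large enough for all four and for Proposition III.3. The threshold $-1/4$ separates $K_{\rm on}$ from $K_{\rm off}$, so Corollary IV.2 gives the error bound.

Comparing the states produced by a set and a reset gives $\eta(m)\ge1-2(m+1)^2e^{-cN}$. Therefore $\tau=e^{\Omega(N)}$. Theorem III.2, with $\Lambda=2\lambda^2$, gives $\tau=e^{O(N)}$. ∎

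### 7. Proof of Theorem V.2

*Template.* Take one block for each $(q,\xi,i)\in Q\times\Xi\times\mathbb Z_3$, with label $q$, clock $i$, and type $(\xi,i)$. Add a block $\star$ with label $q_0$, clock $0$, and a type of its own.

Put $A_{aa}=1$ for all $a$. For every $\xi$, join each block with label $q$ and clock $i$ to its *successor* $(T(q,\xi),\xi,i+1)$. Distinct blocks of one type are then nonadjacent. Because $i+1\ne i-1$ in $\mathbb Z_3$, the successor is the only neighbor of type $(\xi,i+1)$.

Set $b_a=\sum_{a'}A_{aa'}-1/2$ and $y_a=1+x_a\in[0,2]$. Equation (3) becomes
$$\dot y_a=\gamma[-y_a+(1-y_a)r_a],\qquad r_a=\frac{s_a^2}{\kappa^2+((Ay)_a-1/2)^2}.$$
Let $\zeta=1/(4k)$. Choose $\kappa$ with $160\kappa^2<\zeta$, and then $\gamma>1$ with $2ke^{-\gamma}<\kappa^2$. In particular, $\kappa<1/10$. Define the disjoint sets
$$K_a=\{y_a\ge1/2,\ \ y_{a'}\le\zeta\text{ for all }a'\ne a\}.$$

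Each input drives one type. We first give all other types drive zero. Their coordinates then decay as $e^{-\gamma t}$ and end below $\zeta$.

*Start.* Take $s_\star^2=9(\kappa^2+4k^2)$, so that $r_\star\ge9$. Then $\dot y_\star\ge3\gamma/2$ whenever $y_\star\le3/4$. The whole cube is therefore mapped into the interior of $K_\star$.

*One letter.* Start in $K_a$, where $a$ has clock $i$. Drive type $(\xi,i+1)$ with amplitude $\sqrt{10}\,\kappa$. Let $a^+$ be the successor of $a$ and put $\Sigma=(Ay)_{a^+}$. Initially $\Sigma\ge y_a\ge1/2$. The only driven block in this sum is $a^+$, so
$$\dot\Sigma=\gamma[-\Sigma+(1-y_{a^+})r_{a^+}].$$
For $1/2\le\Sigma\le1/2+\kappa$, we have $r_{a^+}\ge5$ and $y_{a^+}\le\Sigma\le3/5$, and hence $\dot\Sigma>\gamma$. It follows that $\Sigma(1)\ge1/2+\kappa$ and
$$y_{a^+}(1)\ge1/2+\kappa-2ke^{-\gamma}>1/2.$$

Let $a'$ be any other driven block. Its neighbors other than itself are undriven and differ from $a$, so their coordinates stay at most $\zeta$. While $y_{a'}\le\zeta$, we have $(Ay)_{a'}\le1/4$, and so
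$$\dot y_{a'}\le\gamma(-y_{a'}+160\kappa^2).$$
Thus $y_{a'}$ never exceeds $\zeta$, and $y_{a'}(1)<\zeta$. This shows that $K_a$ is mapped into the interior of $K_{a^+}$.

By compactness and continuity of the flow, these finitely many inclusions persist when the zero drives are replaced by a small $s_0>0$. This defines $\mathsf S\subset(0,\infty)^k$.

*Bipolar encoding.* Take $w_j=1$ and $\alpha_{\rm in}=\lambda\sqrt{\gamma/(2\kappa)}$. Give $W^{\rm in}$ one column per type, equal to $+\alpha_{\rm in}$ on qubits of that type and $-\alpha_{\rm in}$ elsewhere. Add one column with all entries $+\alpha_{\rm in}$. To drive a type with amplitude $s_1$ and all others with amplitude $s_0$, put $(s_1-s_0)/2$ in the input coordinate of that type, $(s_1+s_0)/2$ in the last coordinate, and zero elsewhere.

*Nonresonance.* Color $G$ properly with colors $\chi_j\in\{1,\dots,kd+1\}$. Choose $h_{(a,v)}$ within $1/d$ of $b_a$ so that
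$$d\,h_j\equiv\frac{\chi_j}{2kd+3}\pmod1.$$
For a single flip or an edge flip, $d\omega/2$ is congruent modulo one to $\pm\chi_j/(2kd+3)$ or $(\pm\chi_j\pm\chi_l)/(2kd+3)$, respectively. None of these is an integer, so $H_0$ is nonresonant.

Choose $d$, and then $\lambda$, large enough for Theorem IV.1 on all transitions and for Proposition III.3. Propositions III.3 and III.5 give (i). For (ii), output the label of the block with the largest measured magnetization and apply Corollary IV.2. ∎
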